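\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{P}(\mathbf{Y})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Rad}{Rad}

\title{Existence and cost of leading strategies\\in competitive on-line prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction strategy is leading if the excess loss of each benchmark strategy equals, up to a small defect, the cumulative divergence between the two strategies' predictions. Vovk asked which loss functions admit leading strategies, and whether for the others the excess loss can at least be enclosed between two divergences. We answer both questions, for continuous losses and divergences, and find the optimal defect. With finite-dimensional predictions, only relabelled Bregman divergences admit leading strategies. With a compact prediction space, enclosure between two divergences is possible exactly when Bayes acts are unique, which is also exactly when Jeffreys's law holds. For Bregman losses, the minimax defect of every benchmark class that stays away from the boundary has the order of its sequential Rademacher complexity. The lower bound holds for randomized predictors and for data generated in advance.
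\end{abstract}

\section{Introduction}

Let $\F$ be a class of prediction strategies. A master strategy for $\F$ is one whose cumulative loss is not much greater than that of any $F\in\F$. Vovk \cite{vovk} showed that more can sometimes be achieved. There are predictions $\mu_n$ such that, whatever the observations $y_n$,
\begin{equation}\label{eq:informal}
  \sum_{n=1}^N\lambda(y_n,\phi_n)
  \approx
  \sum_{n=1}^N\lambda(y_n,\mu_n)+\sum_{n=1}^N d(\mu_n,\phi_n)
\end{equation}
for the predictions $\phi_n$ of every $F\in\F$. Here $\lambda$ is the loss function and $d$ is a divergence. He called such a strategy \emph{leading}. For Bregman divergences and strictly proper scoring rules, and for balls in reproducing kernel Hilbert spaces (RKHS), he bounded the error in (\ref{eq:informal}), which we call the \emph{defect}, by $O(\sqrt N)$.

That paper ends with two problems. The first is to describe all loss functions for which (\ref{eq:informal}) can be achieved. The second is to obtain, for the remaining ones, a version of (\ref{eq:informal}) with one divergence in the lower estimate and another in the upper estimate. It also contains no lower bounds, so the price of (\ref{eq:informal}) was left undetermined even for the quadratic loss.

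In \S\ref{sec:criterion} we give a criterion that covers both problems (Theorem~\ref{thm:criterion}). In \S\ref{sec:losses} we use it to solve the first (Theorems \ref{thm:mean} and~\ref{thm:bregman}). In \S\ref{sec:rates} we determine the minimax defect for each individual benchmark class (Theorem~\ref{thm:rate}). In particular, the rate of \cite{vovk} is optimal for RKHS but not for the Sobolev spaces $W^{s,p}$ with $p>2$. The second problem is solved in \S\ref{sec:jeffreys} (Theorem~\ref{thm:jeffreys}), where we also discuss earlier work. Proofs are in \S\ref{sec:proofs}, and open questions in \S\ref{sec:conclusion}.

Our upper bounds come from defensive forecasting. For the lower bound on the rate it is not enough to toss a fair coin, because a predictor can cancel its accumulated errors by slightly biasing its later predictions. We instead choose a benchmark strategy at random and centre each observation at a suitable posterior mean of that strategy's prediction. Any bias then increases the expected defect.

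\section{A criterion for the existence of leading strategies}
\label{sec:criterion}

We use the following protocol.

\begin{quote}
FOR $n=1,2,\dots$:\\
\hspace*{1em}Reality reveals side information $x_n\in\X$.\\
\hspace*{1em}Predictor chooses a prediction $\mu_n\in\PP$.\\
\hspace*{1em}Reality reveals an observation $y_n\in\Y$.
\end{quote}

Here $\X$ is any set, $\Y$ is a compact metric space, $(\PP,\rho)$ is a metric space, and the loss function $\lambda:\Y\times\PP\to[0,\infty)$ is continuous. Let $\M$ be the set of probability measures on $\Y$ with the weak topology. For $Q\in\M$ put
\[
  \lambda(Q,\mu):=\int\lambda(y,\mu)\,Q(dy),\quad
  H(Q):=\inf_{\mu}\lambda(Q,\mu),\quad
  r(Q,\mu):=\lambda(Q,\mu)-H(Q).
\]
A prediction $\mu$ with $r(Q,\mu)=0$ is a \emph{Bayes act} for $Q$. When it is unique we denote it by $b(Q)$. We make two standing assumptions.
\begin{itemize}
\item There is a finitely supported $Q_0\in\M$ such that all the sets $\{\mu:\lambda(Q_0,\mu)\le c\}$ are compact.
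\item The function $H$ is continuous.
\end{itemize}
Both hold whenever $\PP$ is compact, and in that case we write $\|\lambda\|:=\max\lambda$. They also hold for the quadratic loss with $\PP=\R$ and for the log loss on the open simplex. The second always holds for finite $\Y$, since a finite concave upper semicontinuous function on a simplex is continuous.

Call $Q$ \emph{regular} if $Q\ge\eta Q_0$ for some $\eta>0$. Every regular measure has a Bayes act.

A \emph{divergence} is a continuous function $d:\PP^2\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies
\begin{equation}\label{eq:growth}
  \sup_{\mu}\frac{d(\mu,\phi)}{1+\lambda(Q_0,\mu)}<\infty
  \qquad\text{for each }\phi\in\PP.
\end{equation}
Condition (\ref{eq:growth}) is automatic for compact $\PP$. It is satisfied by the squared distance and the relative entropy in the two non-compact examples above.

A \emph{benchmark class} is a non-empty set $\F$ of functions $F:\X\to\PP$ whose values all lie in one compact subset of $\PP$. We write $\phi_n:=F(x_n)$. For the purpose of upper bounds, strategies that use the past are covered by including the past in $x_n$. The excess loss of $F$ is
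\[
  L_N(F):=\sum_{n=1}^N\bigl(\lambda(y_n,\phi_n)-\lambda(y_n,\mu_n)\bigr).
\]
Given divergences $d_-$ and $d_+$, the \emph{defect} $\Delta_N$ is the least $\Delta\ge0$ such that
\begin{equation}\label{eq:defect}
  \sum_{n=1}^N d_-(\mu_n,\phi_n)-\Delta
  \le L_N(F)\le
  \sum_{n=1}^N d_+(\mu_n,\phi_n)+\Delta
  \qquad\forall F\in\F.
\end{equation}
Relation (\ref{eq:informal}) corresponds to $d_-=d_+=d$.

We measure the size of $\F$ by
\begin{equation}\label{eq:complexity}
  R_N=R_N(\F):=\sup\ \E\sup_{F\in\F}\sum_{n=1}^N
  \epsilon_n\bigl(\lambda(v_n,F(x_n))-\lambda(v'_n,F(x_n))\bigr).
\end{equation}
The $\epsilon_n$ are independent uniform signs. The outer supremum is over all \emph{trees}, that is, all ways of choosing $(x_n,v_n,v_n')\in\X\times\Y^2$ as a function of $\epsilon_1,\dots,\epsilon_{n-1}$. This is a form of the sequential Rademacher complexity of Rakhlin, Sridharan and Tewari \cite{rst}, which for a class $\G$ of real functions is
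\[
  \Rad_N(\G):=\sup\ \E\sup_{g\in\G}\sum_{n=1}^N\epsilon_n g(x_n).
\]
For the quadratic loss with $\Y=[-1,1]$ we have $R_N=4\Rad_N(\F)$. A finite class whose losses are at most $M$ has $R_N\le M\sqrt{2N\ln|\F|}$ (see \cite{rst}).

\begin{theorem}\label{thm:criterion}
Let $d_-$ and $d_+$ be divergences. Consider the condition that
\begin{equation}\label{eq:criterion}
  d_-(\mu,\phi)\le r(Q,\phi)\le d_+(\mu,\phi)\qquad\forall\phi\in\PP
\end{equation}
for every regular $Q$ and every Bayes act $\mu$ for $Q$.
\begin{enumerate}
\item[(a)] Suppose the condition holds. For each benchmark class with $R_N=o(N)$, some deterministic strategy guarantees $\Delta_N=o(N)$, uniformly in Reality's moves. If $\PP$ is compact, then for each benchmark class some deterministic strategy guarantees
\[
  \Delta_N\le 10R_N+4\|\lambda\|\sqrt N,\qquad N=1,2,\dots.
\]
\item[(b)] Suppose the condition fails. Then there are a class of two constant strategies, a finitely supported $Q$, and $c>0$ such that, when the $y_n$ are drawn independently from $Q$, every randomized strategy has $\E\Delta_N\ge cN$ for all $N$.
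\end{enumerate}
\end{theorem}

We say that $\lambda$ \emph{admits leading strategies} if alternative (a) holds with $d_-=d_+=d$ for some divergence $d$. By the theorem, it makes no difference whether we demand (\ref{eq:informal}) for pairs of constants and i.i.d.\ data, or for all classes of sublinear complexity and arbitrary data.

A strategy has \emph{limited memory} if, for some $k$ and all $n>k$, its prediction is a fixed function of $x_{n-k},y_{n-k},\dots,x_{n-1},y_{n-1},x_n$. The next statement extends Proposition~1 of \cite{vovk}.

\begin{corollary}\label{cor:memory}
Let $\X$ and $\PP$ be compact metric spaces, and let the condition of Theorem~\ref{thm:criterion} hold. Then a single deterministic strategy has defect $o(N)$ with respect to each continuous limited-memory strategy.
\end{corollary}

\section{Loss functions that admit leading strategies}
\label{sec:losses}

Fix $\phi_0\in\PP$ and associate with each observation the continuous function
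\[
  T(y):=\lambda(y,\cdot)-\lambda(y,\phi_0)
\]
on $\PP$. The mean of this statistic is $T(Q):=\lambda(Q,\cdot)-\lambda(Q,\phi_0)$. It always determines the Bayes acts for $Q$. Leading strategies exist precisely when the Bayes act in turn determines the mean.

\begin{theorem}\label{thm:mean}
Let $\PP$ be compact and let every prediction be a Bayes act for some measure. The following are equivalent.
\begin{enumerate}
\item[(a)] $\lambda$ admits leading strategies.
\item[(b)] Bayes acts are unique, and $b(Q)=b(Q')$ if and only if $T(Q)=T(Q')$.
\item[(c)] Bayes acts are unique, and $b(Q)=b(Q')$ implies
\[
  b(sQ+(1-s)S)=b(sQ'+(1-s)S)\qquad\forall S\in\M,\ s\in[0,1].
\]
\end{enumerate}
\end{theorem}

Statement (b) says that $\lambda$ is a strictly proper scoring rule for a mean. Statement (c) shows that the answer depends on $\lambda$ only through the map $b$.

\subsection*{Finite-dimensional predictions}

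Let $t:\Y\to\R^m$ and $c:\Y\to\R$ be continuous, and suppose that the convex hull $K$ of $t(\Y)$ has non-empty interior. Let $\PP$ be $K$ or $\Int K$. Let $\Psi$ be strictly convex and continuously differentiable on $\PP$, and put $\theta:=\nabla\Psi$. We call
\begin{equation}\label{eq:bregman}
  \lambda(y,\mu)=c(y)-\Psi(\mu)-\ip{\theta(\mu)}{t(y)-\mu}
\end{equation}
a \emph{Bregman loss of dimension $m$}. Its divergence is
\[
  d_\Psi(\mu,\phi):=\Psi(\mu)-\Psi(\phi)-\ip{\theta(\phi)}{\mu-\phi}.
\]
The quadratic, Brier and log losses are of this form. The term $c(y)$ has no effect on excess losses.

\begin{theorem}\label{thm:bregman}
Let $\PP\subseteq\R^k$, and suppose that $\lambda$ admits leading strategies with divergence $d$. Then there are $m\le k$ and continuous functions $t:\Y\to\R^m$, $\vartheta:\PP\to\R^m$ and $A:\PP\to\R$ such that
\begin{equation}\label{eq:rank}
  \lambda(y,\phi)=\lambda(y,\phi_0)+A(\phi)-\ip{\vartheta(\phi)}{t(y)}
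  \qquad\forall y\in\Y,\ \phi\in\PP.
\end{equation}
Moreover, with $K$ the convex hull of $t(\Y)$, there is a continuous injection $\iota:\Int K\to\PP$ with the following properties:
\begin{itemize}
\item $\iota(p)$ is the unique Bayes act for every $Q$ with $\int t\,dQ=p$;
\item $(y,p)\mapsto\lambda(y,\iota(p))$ is a Bregman loss of dimension $m$;
\item $d(\iota(p),\iota(q))=d_\Psi(p,q)$ for all $p,q\in\Int K$.
\end{itemize}
Conversely, every Bregman loss satisfying the standing assumptions admits leading strategies with divergence $d_\Psi$.
\end{theorem}

Neither convexity nor differentiability of $\lambda$ is assumed. For $k=1$ the theorem says that the loss functions considered in \cite{vovk} are the only ones, up to relabelling observations and predictions. An example of relabelling is the loss $e^{y-\mu}-(y-\mu)-1$, for which $t(y)=e^y$ and $\Psi(p)=-\ln p$.

The loss $|y-\mu|^a$ on $[-1,1]^2$, where $a\ge1$, admits leading strategies only for $a=2$. Indeed, $0$ is a Bayes act both for $\delta_0$ and for $(\delta_{-1}+\delta_1)/2$. The corresponding values of $r(Q,1)$ are $1$ and $2^{a-1}-1$, and Theorem~\ref{thm:mean} requires them to be equal.

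The prediction space also matters. For the binary log loss with $\PP=[\varepsilon,1-\varepsilon]$, all Bernoulli measures with parameter below $\varepsilon$ share a Bayes act, and so leading strategies do not exist. Corollary~2 of \cite{vovk} should therefore be read with Predictor allowed to leave this interval, as in Theorem~3 of that paper.

For statistical models we obtain an analogue of the Pitman--Koopman--Darmois theorem.

\begin{corollary}\label{cor:pkd}
Let $\Y$ be finite, and let $(p_\phi)$, $\phi\in\PP\subseteq\R^k$, be a family of positive distributions on $\Y$ for which $\lambda(y,\phi):=-\ln p_\phi(y)$ is continuous and satisfies the standing assumptions. If $\lambda$ admits leading strategies, the family is contained in an exponential family with at most $k$ sufficient statistics. Every full, minimally parametrized exponential family on $\Y$ admits leading strategies, with the relative entropy as divergence.
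\end{corollary}

\section{The optimal defect}
\label{sec:rates}

In this section $\lambda$ is a Bregman loss and $d_-=d_+=d_\Psi$. Let $D_N(\F)$ be the infimum, over Predictor's randomized strategies, of the supremum of $\E\Delta_N$ over Reality's strategies. The horizon $N$ may be known to both players.

For $\sigma>0$, call $\F$ \emph{$\sigma$-interior} if, for every $x$, each convex combination of the vectors $\theta(F(x))$, $F\in\F$, equals $\theta(p)$ for some $p\in\PP$ with
\[
  p+\sigma(K-K)\subseteq K.
\]
Suppose that $m=1$, or that $\lambda$ is the quadratic, Brier or log loss in any dimension. Then every class with values in a compact subset of $\Int K$ is $\sigma$-interior for some $\sigma$. For the quadratic loss with $K=[-1,1]$ and $|F|\le1/2$ we can take $\sigma=1/4$.

\begin{theorem}\label{thm:rate}
Let $\F$ be a $\sigma$-interior benchmark class. If $\PP=K$, then for all $N$
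\begin{equation}\label{eq:rate}
  \sigma R_N\le D_N(\F)\le 2R_N+\|\lambda\|\sqrt N.
\end{equation}
The lower bound also holds when $\PP=\Int K$. For the log loss on the open simplex the upper bound holds with $O(\sqrt N)$ as its last term. Hence, for $\PP=K$ and for the log loss,
\[
  D_N(\F)=\Theta(R_N)\qquad\text{whenever }|\F|\ge2.
\]
The upper bounds are achieved by deterministic strategies. The lower bound holds even if Reality draws all her moves in advance and only the left inequality in (\ref{eq:defect}) is required.
\end{theorem}

Thus neither randomization nor an oblivious Reality changes the order of the defect. By Theorem~\ref{thm:criterion}(a), when $\PP=K$ knowledge of the horizon does not change it either. Two distinct constant predictions inside $K$ already cost $\Theta(\sqrt N)$ under the quadratic loss, although a master strategy for them has bounded regret.

\begin{corollary}\label{cor:sobolev}
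Let $\Y=\PP=[-1,1]$ and $\lambda(y,\mu)=(y-\mu)^2$. Let $\F$ be a ball about the origin in one of the following spaces, of positive radius small enough that $|F|\le1/2$ for all $F\in\F$.
\begin{enumerate}
\item[(a)] For a non-zero RKHS with bounded kernel, $D_N(\F)=\Theta(N^{1/2})$.
\item[(b)] For the Sobolev space $W^{s,p}([0,1]^k)$ with $2\le p<\infty$ and $s>k/p$,
\[
  D_N(\F)=
  \begin{cases}
    \Theta(N^{1/2})&\text{if }s>k/2,\\
    \Theta(N^{1-s/k})&\text{if }s<k/2.
  \end{cases}
\]
\end{enumerate}
The lower bounds remain valid for $\PP=\R$.
\end{corollary}

For the spaces in (b), Proposition~3 of \cite{vovk} gives $O(N^{1-1/p})$, which is larger by a power of $N$ whenever $p>2$.

\subsection*{Consequence for calibration}

Theorem~\ref{thm:rate} also limits how well probability forecasts can pass an arbitrary family of tests based on side information, once a single linear test of calibration is added.

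\begin{corollary}\label{cor:calibration}
Let $\Y=\{0,1\}$ and $\PP=[0,1]$, and let $\G$ be any non-empty class of functions $\X\to[-1,1]$. For all $N$ and $\delta>0$ there is a distribution on $(\X\times\Y)^N$ under which every randomized strategy satisfies
\[
  \E\sup_{g\in\G}\sum_{n=1}^N\bigl(g(x_n)+2-4\mu_n\bigr)(y_n-\mu_n)
  \ge\frac14\Rad_N(\G)-\delta.
\]
\end{corollary}

\section{Jeffreys's law and related work}
\label{sec:jeffreys}

Jeffreys's law is the principle that two successful predictors must make similar predictions. Following \cite{vovk}, we judge success by cumulative loss. Let the side information consist of two strategies' predictions, $x_n=(\phi_n,\phi_n')\in\PP^2$, and let $L_N$ and $L_N'$ be their excess losses. We say that \emph{Jeffreys's law holds} for $\lambda$ if Predictor has a strategy that guarantees
\[
  \limsup_{N\to\infty}\frac{\max(L_N,L_N')}{N}\le0
  \quad\Longrightarrow\quad
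  \frac1N\sum_{n=1}^N\rho(\phi_n,\phi_n')\to0.
\]
The next theorem solves the second problem of \cite{vovk}.

\begin{theorem}\label{thm:jeffreys}
Let $\PP$ be compact. The following are equivalent.
\begin{enumerate}
\item[(a)] Alternative (a) of Theorem~\ref{thm:criterion} holds for some pair of divergences $d_-,d_+$.
\item[(b)] Jeffreys's law holds for $\lambda$.
\item[(c)] Every $Q\in\M$ has a unique Bayes act.
\end{enumerate}
\end{theorem}

The losses $|y-\mu|^a$ show all three possible kinds of behaviour. For $a=2$ one divergence suffices. For other $a>1$ two divergences are necessary and sufficient. For $a=1$ no pair of divergences works.

\subsection*{Earlier work}

Jeffreys's law for general loss functions was studied by Dawid and Vovk \cite{dawidvovk}. Their statements concern unbounded differences between cumulative losses, whereas ours concerns linearly growing differences. This explains why they have a positive result for the absolute loss.

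When $d_-=d_+$, condition (\ref{eq:criterion}) is a bias--variance identity. That scoring rules for means are Bregman divergences is classical \cite{savage,bgw,af}. Heskes \cite{heskes} showed, under differentiability assumptions, that bias--variance decompositions single out Bregman divergences up to a change of variables. Theorem~\ref{thm:bregman} reaches a conclusion of the same kind from a sequential hypothesis and without smoothness. Condition (c) of Theorem~\ref{thm:mean} is the associativity axiom in the Kolmogorov--Nagumo--de Finetti theory of means \cite{hlp}.

Our upper bounds combine two known ideas: defensive forecasting \cite{vts}, which goes back to Levin, and the use of conditional sequential Rademacher complexity as a potential \cite{rss}. Farina and Perdomo \cite{fp} give a general reduction from on-line learning to forecasting guarantees of this type. In the batch setting, a counterpart of the leading property is the loss outcome indistinguishability of Gopalan et al.\ \cite{ghkrw}. Optimal rates for master strategies under the quadratic loss are due to Rakhlin and Sridharan \cite{rs}.

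The closest lower bounds concern the smooth calibration error, the supremum of $\sum_n f(\mu_n)(y_n-\mu_n)$ over 1-Lipschitz $f:[0,1]\to[-1,1]$. Qiao and Zheng \cite{qz} showed that this error can be kept polylogarithmic against fair coins, and proved a worst-case lower bound of order $N^{1/3}$. Ji and Gu \cite{jg} obtained the optimal order $N^{1/2}$, using an adversary whose mean moves with the forecaster's cumulative residual. Our construction also moves the mean, but ties it to the posterior distribution of a hidden benchmark. The order $N^{1/2}$ is the case $\G=\{-1,1\}$ of Corollary~\ref{cor:calibration}. Lower bounds for multicalibration, a stronger requirement than ours, are known for specially constructed families of tests \cite{clrr}. We know of no earlier bound that determines the defect for each given class.

\section{Proofs}
\label{sec:proofs}

We begin with three lemmas. The first uses Ky Fan's inequality \cite{fan} in the following form. If $g:\M\times\Y\to\R$ is continuous and $\int g(Q,y)\,Q(dy)\le0$ for all $Q$, then there is a $Q$ such that $g(Q,y)\le0$ for all $y$.

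\begin{lemma}\label{lem:df}
Let $\F$ be a benchmark class and let $\beta:\M\to\PP$ be continuous. Suppose that
\[
  \int\bigl(\lambda(y,F(x))-\lambda(y,\beta(Q))\bigr)^2Q(dy)\le B^2
\]
for all $F\in\F$, $x\in\X$ and $Q\in\M$. For each $N$, Predictor can choose measures $Q_n$ and predict $\mu_n:=\beta(Q_n)$ so that, for all $n\le N$ and $F\in\F$,
\begin{equation}\label{eq:df}
  \left|L_n(F)-\sum_{i=1}^n\bigl(\lambda(Q_i,\phi_i)-\lambda(Q_i,\mu_i)\bigr)\right|
  \le2R_N+B\sqrt N.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Put $g_{x,y,y'}(F):=\lambda(y,F(x))-\lambda(y',F(x))$. For bounded functions $z$ on $\F$ define
\[
  V_0(z):=\sup_F z(F),\qquad
  V_{k+1}(z):=\sup_{x,y,y'}\frac{V_k(z+g_{x,y,y'})+V_k(z-g_{x,y,y'})}{2}.
\]
By induction, $V_k$ is convex and 1-Lipschitz in the supremum norm, and $V_k\ge V_0$. Unfolding the recursion gives $V_N(0)=R_N$. For $w\in\R$ set
\[
  \Phi_k(z,w):=V_k(z)+V_k(-z)+\sqrt{w^2+kB^2}.
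\]
Fix $F_0\in\F$. Given the current side information $x$, define
\begin{align*}
  \xi_{Q,y}(F)&:=\lambda(y,F(x))-\lambda(Q,F(x)),\\
  \zeta_{Q,y}&:=\xi_{Q,y}(F_0)-\lambda(y,\beta(Q))+\lambda(Q,\beta(Q)).
\end{align*}
Since $\xi_{Q,y}=\int g_{x,y,y'}\,Q(dy')$, Jensen's inequality and the symmetry between $y$ and $y'$ give
\[
  \int V_k(z+\xi_{Q,y})\,Q(dy)
  \le\iint V_k(z+g_{x,y,y'})\,Q(dy)\,Q(dy')\le V_{k+1}(z).
\]
The same holds with $-z$ and $-\xi$ in place of $z$ and $\xi$. Under $Q$, the variable $\zeta_{Q,y}$ has mean zero and variance at most $B^2$. Using the concavity of the square root we obtain
\[
  \int\Phi_k(z+\xi_{Q,y},w+\zeta_{Q,y})\,Q(dy)\le\Phi_{k+1}(z,w).
\]
The integrand is continuous in $(Q,y)$, because the values of $\F$ lie in a compact set. By Ky Fan's inequality, there is a $Q$ for which the integrand is at most $\Phi_{k+1}(z,w)$ for every $y$.

Start from $z_0=0$ and $w_0=0$. On round $n$, take as $Q_n$ such a measure for $k=N-n$ and $(z,w)=(z_{n-1},w_{n-1})$. Then put $z_n:=z_{n-1}+\xi_{Q_n,y_n}$ and $w_n:=w_{n-1}+\zeta_{Q_n,y_n}$. The left-hand side of (\ref{eq:df}) equals $|z_n(F)-z_n(F_0)+w_n|$, which is at most
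\[
  V_0(z_n)+V_0(-z_n)+|w_n|\le\Phi_{N-n}(z_n,w_n)\le\Phi_N(0,0)=2R_N+B\sqrt N.
\]
This completes the proof.\hfill$\blacksquare$

\begin{lemma}\label{lem:repeat}
The sequence $R_n$ is non-decreasing, and $R_{kn}\ge\sqrt{k/2}\,R_n$ for all positive integers $k$ and $n$.
\end{lemma}

\noindent\textbf{Proof.}
Monotonicity follows by adding rounds with $v=v'$. For the second claim, take a tree of depth $n$ and repeat each of its rounds $k$ times. Let $S_i$ be the sum of the $k$ signs in the $i$th group. Move down the original tree according to the sign of $S_i$, using the first sign of the group when $S_i=0$. These directions are independent and uniform, and they are independent of the $|S_i|$. Choosing $F$ as a function of the directions gives $R_{kn}\ge R_n\E|S_1|$. Finally, $\E|S_1|\ge\sqrt{k/2}$ by Khintchine's inequality with its best constant \cite{szarek}.\hfill$\blacksquare$

\begin{lemma}\label{lem:limit}
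Suppose that (\ref{eq:criterion}) holds for all finitely supported regular $Q$ and all their Bayes acts. Then every regular $Q$ has a unique Bayes act, this act satisfies (\ref{eq:criterion}), and $b$ is continuous on each set $\{Q:Q\ge\eta Q_0\}$, $\eta>0$. If $\PP$ is compact, these conclusions hold on the whole of $\M$.
\end{lemma}

\noindent\textbf{Proof.}
A Bayes act $\mu$ for $Q\ge\eta Q_0$ satisfies $\eta\lambda(Q_0,\mu)\le\max H$, so all such acts lie in one compact set. Approximate $Q$ by finitely supported $Q_j\ge\eta Q_0$, and let $\mu$ be a limit point of their Bayes acts. By continuity, $\mu$ is a Bayes act for $Q$ and satisfies (\ref{eq:criterion}). It is the only one, since $d_-(\mu,\phi)>0$ for $\phi\ne\mu$.

The map $b$ has a closed graph and takes values in a compact set, so it is continuous. When $\PP$ is compact, the same argument applies to every $Q$, because finitely supported regular measures are dense in $\M$.\hfill$\blacksquare$

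\subsection*{Proof of Theorem \ref{thm:criterion} and Corollary \ref{cor:memory}}

\emph{Part (a).} Divide time into consecutive blocks of lengths $2^j$, $j=0,1,\dots$, and apply Lemma~\ref{lem:df} afresh in each block. Round $N$ lies in a block $J$ with $2^J\le N$.

If $\PP$ is compact, take $\beta:=b$ and $B:=\|\lambda\|$. The $i$th summand in (\ref{eq:df}) is then $r(Q_i,\phi_i)$. By Lemma~\ref{lem:limit} it lies between $d_-(\mu_i,\phi_i)$ and $d_+(\mu_i,\phi_i)$. Lemma~\ref{lem:repeat} now gives
\[
  \Delta_N\le\sum_{j=0}^J\bigl(2R_{2^j}+B2^{j/2}\bigr)
  \le\frac{2\sqrt2\,R_N+B\sqrt N}{1-2^{-1/2}}
  \le10R_N+4B\sqrt N.
\]

In general, for $0<\eta\le1/2$ put $Q^\eta:=(1-\eta)Q+\eta Q_0$ and $\beta(Q):=b(Q^\eta)$. This map is continuous, so Lemma~\ref{lem:df} applies with some finite $B(\eta)$. Let $M$ bound the losses of the strategies in $\F$; then $H\le M$. For $\mu=\beta(Q)$ we have $\lambda(Q,\mu)\le H(Q^\eta)/(1-\eta)\le2M$ and
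\[
  \eta\lambda(Q_0,\mu)\le\omega(\eta):=\sup_{S\in\M}\bigl(H(S^\eta)-(1-\eta)H(S)\bigr).
\]
By the continuity of $H$ and the compactness of $\M$, $\omega(\eta)\to0$ as $\eta\to0$. For every value $\phi$ of a strategy in $\F$,
\begin{equation}\label{eq:shrink}
  \bigl|\lambda(Q,\phi)-\lambda(Q,\mu)-r(Q^\eta,\phi)\bigr|
  \le3M\eta+\eta\lambda(Q_0,\mu).
\end{equation}
Also, $r(Q^\eta,\phi)$ lies between $d_-(\mu,\phi)$ and $d_+(\mu,\phi)$. Use $\eta=\eta_j$ in block $j$, where $\eta_j\to0$ so slowly that $B(\eta_j)2^{-j/2}\to0$. That block contributes at most
\[
  2R_{2^j}+B(\eta_j)2^{j/2}+2^j\bigl(3M\eta_j+\omega(\eta_j)\bigr)=o(2^j)
\]
to the defect. Hence $\Delta_N=o(N)$.

\medskip
\emph{Part (b).} By Lemma~\ref{lem:limit}, there are a finitely supported $Q\ge\eta Q_0$, a Bayes act $\mu^*$ for $Q$, and a prediction $\phi$ that violate (\ref{eq:criterion}). Take the constants $\mu^*$ and $\phi$ as the benchmark class.

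Consider a horizon $N$ and a strategy with $\E\Delta_N=\delta N<\infty$. Let $\pi$ be the average of the distributions of $\mu_1,\dots,\mu_N$. Since $y_n$ is independent of $\mu_n$, the left inequality in (\ref{eq:defect}) shows that $\lambda(Q,\cdot)$ is $\pi$-integrable. By (\ref{eq:growth}), so are the functions $d_\pm(\cdot,\psi)$. Taking expectations in (\ref{eq:defect}) gives, for $\psi\in\{\mu^*,\phi\}$,
\begin{equation}\label{eq:average}
  \int d_-(\cdot,\psi)\,d\pi-\delta
  \le r(Q,\psi)-\int r(Q,\cdot)\,d\pi
  \le\int d_+(\cdot,\psi)\,d\pi+\delta.
\end{equation}
For $\psi=\mu^*$ this yields $\int h\,d\pi\le\delta$, where $h:=r(Q,\cdot)+d_-(\cdot,\mu^*)$.

Put $W:=1+\lambda(Q_0,\cdot)$. Since $h\ge\eta(W-1)-H(Q)$, we have $h/W\ge\eta/2$ outside a compact set. The function $h/W$ is continuous and is positive except at $\mu^*$. It is therefore bounded away from zero outside any open neighbourhood $U$ of $\mu^*$.

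Suppose that $\delta\to0$ along some sequence of horizons and strategies. Then $\int r(Q,\cdot)\,d\pi\to0$, and $\int_{\PP\setminus U}W\,d\pi\to0$ for every $U$. By continuity and (\ref{eq:growth}), $\int d_\pm(\cdot,\phi)\,d\pi\to d_\pm(\mu^*,\phi)$. In the limit, (\ref{eq:average}) for $\psi=\phi$ becomes the inequality that was assumed to fail. Hence $\delta$ is bounded below by a positive constant.

\medskip
\emph{Corollary~\ref{cor:memory}.} For each $k$, the continuous maps $(\X\times\Y)^k\times\X\to\PP$ form a separable space under the uniform metric. Enumerate the union over $k$ of countable dense subsets as $F_0,F_1,\dots$, defining the first $k$ predictions of each strategy arbitrarily. In block $j$ apply Lemma~\ref{lem:df} with $\beta=b$ to $\{F_0,\dots,F_j\}$. The resulting bound is $O(2^{j/2}\sqrt{\ln(j+2)})$, so the defect with respect to each $F_i$ is $o(N)$. The uniform continuity of $\lambda$ and $d_\pm$ extends this to uniform limits of the $F_i$.

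\subsection*{Proof of Theorem \ref{thm:mean}}

If (a) holds, Lemma~\ref{lem:limit} shows that Bayes acts are unique and that
\begin{equation}\label{eq:determines}
  T(Q)=d(b(Q),\cdot)-d(b(Q),\phi_0).
\end{equation}
This gives (b). Statement (b) implies (c) because $T(Q)$ is affine in $Q$.

Assume (c). By uniqueness and compactness, $b$ is continuous. Let $b(Q)=b(Q')$, fix $S\in\M$, and let $\mu_s$ be the common Bayes act for
\[
  Q_s:=sQ+(1-s)S\qquad\text{and}\qquad Q'_s:=sQ'+(1-s)S.
\]
The concave function $s\mapsto H(Q_s)$ has the supergradient $\lambda(Q,\mu_s)-\lambda(S,\mu_s)$ at $s$. This supergradient is continuous in $s$, so on $(0,1)$ it is the derivative. The same applies to $Q'$.

Put $h(s):=\lambda(Q,\mu_s)-\lambda(Q',\mu_s)$. The difference $H(Q_s)-H(Q'_s)$ equals $sh(s)$, and we have just seen that its derivative is $h(s)$. Hence $h$ is constant on $(0,1)$ and, by continuity, on $[0,1]$. The equality $h(0)=h(1)$ says that $r(Q,b(S))=r(Q',b(S))$.

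Every prediction has the form $b(S)$, so $d(b(Q),\phi):=r(Q,\phi)$ is well defined on $\PP^2$. It vanishes exactly on the diagonal. It is continuous because $(Q,\phi)\mapsto(b(Q),\phi)$ is a continuous surjection between compact metric spaces, and so is a quotient map. Thus (\ref{eq:criterion}) holds with $d_-=d_+=d$, which proves (a).

\subsection*{Proof of Theorem \ref{thm:bregman} and Corollary \ref{cor:pkd}}

Identity (\ref{eq:determines}) holds for all regular $Q$. Suppose that $k+2$ regular measures had affinely independent values of $T$. On the $(k+1)$-dimensional simplex of their mixtures, $b$ would be continuous by Lemma~\ref{lem:limit} and injective by (\ref{eq:determines}). The Borsuk--Ulam theorem excludes such a map into $\R^k$. So the affine hull of $\{T(Q):Q\text{ regular}\}$ has dimension $m\le k$.

This hull contains $T(y)=2T((\delta_y+Q_0)/2)-T(Q_0)$ for every $y$. Choosing an origin $A$ and a basis $\vartheta_1,\dots,\vartheta_m$ in it gives (\ref{eq:rank}). The coordinates $t(y)$ are continuous, as they can be recovered from the values of $T(y)$ at $m$ suitable points. The means $\int t\,dQ$ affinely span $\R^m$, so $\Int K\ne\emptyset$.

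Define
\[
  \Psi(p):=\sup_{\phi\in\PP}\bigl(\ip{\vartheta(\phi)}{p}-A(\phi)\bigr).
\]
This function is convex, and it is finite on $K$ since $\lambda\ge0$. By (\ref{eq:rank}), the maximizers are the Bayes acts for any $Q$ with $\int t\,dQ=p$.

Each $p\in\Int K$ is the mean of $t$ under some $Q\ge\eta Q_0$, and one $\eta>0$ serves for all points near $p$. So the maximizer $\iota(p)$ is unique. The map $\iota$ is continuous by Lemma~\ref{lem:limit} and the compactness of $\{Q:Q\ge\eta Q_0\}$, and it is injective by (\ref{eq:determines}).

The vector $\vartheta(\iota(p))$ is a subgradient of $\Psi$ at $p$ that depends continuously on $p$. Hence $\Psi$ is continuously differentiable on $\Int K$, with gradient $\theta=\vartheta\circ\iota$. Substituting $A(\iota(p))=\ip{\theta(p)}{p}-\Psi(p)$ in (\ref{eq:rank}) gives (\ref{eq:bregman}) with $c=\lambda(\cdot,\phi_0)$. For a regular $Q$ with mean $p$,
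\[
  d(\iota(p),\iota(q))=r(Q,\iota(q))=d_\Psi(p,q).
\]
This is positive for $p\ne q$, so $\Psi$ is strictly convex.

For the converse we use the law of cosines, which follows directly from (\ref{eq:bregman}):
\begin{equation}\label{eq:cosines}
  \lambda(y,\mu)+d_\Psi(\mu,\phi)-\lambda(y,\phi)
  =\ip{\theta(\phi)-\theta(\mu)}{t(y)-\mu}.
\end{equation}
Let $q:=\int t\,dQ$. If $\phi\ne q$, then $\mu:=(\phi+q)/2$ belongs to $\PP$. For this $\mu$ the $Q$-average of the right-hand side is non-positive, by the monotonicity of $\theta$, so $\phi$ is not a Bayes act. Thus the only possible Bayes act is $q$. Averaging (\ref{eq:cosines}) with $\mu=q$ then gives $r(Q,\phi)=d_\Psi(q,\phi)$. Finally, $\lambda\ge0$ implies $\Psi\le\max c$, so $d_\Psi$ satisfies (\ref{eq:growth}).

The first claim of Corollary~\ref{cor:pkd} is a restatement of (\ref{eq:rank}). For the second, take $Q_0$ uniform. The mean of the sufficient statistic under $Q_0$ is interior to the convex hull of its values, so $\lambda(Q_0,\cdot)$ has compact sublevel sets. At a Bayes act $\mu$ for $Q$, the likelihood equations say that $p_\mu$ and $Q$ give the sufficient statistic the same mean. Hence $r(Q,\phi)=r(p_\mu,\phi)$. This is the relative entropy of $p_\mu$ with respect to $p_\phi$, and it is bounded in $\mu$.

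\subsection*{Proof of Theorem \ref{thm:rate}}

\emph{Lower bound.} Fix $\delta>0$. Choose a tree $(x_n,v_n,v_n')$, and a strategy $F_\epsilon\in\F$ for each $\epsilon\in\{-1,1\}^N$, that together attain (\ref{eq:complexity}) to within $\delta$. Put
\[
  u_n:=t(v_n')-t(v_n)\in K-K,\qquad h_n:=\theta(F_\epsilon(x_n)).
\]
By (\ref{eq:bregman}),
\[
  \lambda(v_n,\phi)-\lambda(v_n',\phi)=c(v_n)-c(v'_n)+\ip{\theta(\phi)}{u_n}.
\]
The terms involving $c$ are independent of $\epsilon_n$, and so
\begin{equation}\label{eq:gain}
  \E\sum_{n=1}^N\epsilon_n\ip{h_n}{u_n}\ge R_N-\delta.
\end{equation}

The point $x_n$ is determined by $\epsilon_1,\dots,\epsilon_{n-1}$. Since $\F$ is $\sigma$-interior, there is a point $p_n\in\PP$, determined by the same signs, such that
\[
  \theta(p_n)=\E(h_n\mid\epsilon_1,\dots,\epsilon_{n-1}),
  \qquad p_n\pm\sigma u_n\in K.
\]
Reality draws $\epsilon$ uniformly and announces the $x_n$ given by the tree. Using fresh randomness on each round, she draws $y_n$ from a finitely supported distribution, determined by $\epsilon_1,\dots,\epsilon_n$, under which $t(y_n)$ has mean
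\[
  p_n+\sigma\epsilon_nu_n.
\]
All this can be done before the game starts.

Let $\mathcal A_n$ be the $\sigma$-algebra generated by $\epsilon_1,\dots,\epsilon_{n-1}$, $y_1,\dots,y_{n-1}$ and Predictor's random numbers. Then $\mu_n$, $p_n$ and $u_n$ are $\mathcal A_n$-measurable, while $\epsilon_n,\dots,\epsilon_N$ are independent of $\mathcal A_n$. Averaging first over $y_n$ and then over these signs, we find
\begin{align*}
  &\E\bigl(\ip{h_n-\theta(\mu_n)}{t(y_n)-\mu_n}\bigm|\mathcal A_n\bigr)\\
  &\qquad=\E\bigl(\ip{h_n-\theta(\mu_n)}{p_n-\mu_n+\sigma\epsilon_nu_n}\bigm|\mathcal A_n\bigr)\\
  &\qquad=\ip{\theta(p_n)-\theta(\mu_n)}{p_n-\mu_n}
    +\sigma\,\E\bigl(\epsilon_n\ip{h_n}{u_n}\bigm|\mathcal A_n\bigr).
\end{align*}
The first term on the last line is non-negative for every $\mu_n$, because $\Psi$ is convex. We may condition on Predictor's random numbers throughout, so that all these averages are finite sums. Summing over $n$ and using (\ref{eq:cosines}) and (\ref{eq:gain}) gives
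\[
  \E\Delta_N\ge
  \E\left(\sum_{n=1}^N d_\Psi(\mu_n,F_\epsilon(x_n))-L_N(F_\epsilon)\right)
  \ge\sigma(R_N-\delta).
\]
It remains to let $\delta\to0$. The only property of $\mu_n$ that we used was the monotonicity of $\theta$ between $\mu_n$ and $p_n$. The argument therefore also covers the quadratic loss with $\PP=\R$.

\medskip
\emph{Upper bound.} If $\PP=K$, apply Lemma~\ref{lem:df} with $\beta(Q):=\int t\,dQ$ and $B:=\|\lambda\|$. By (\ref{eq:cosines}), the summands in (\ref{eq:df}) equal $d_\Psi(\mu_i,\phi_i)$.

For the log loss, identify predictions with positive distributions on $\Y$. Take $Q_0$ uniform, $\eta:=1/(2N)$ and $\beta(Q):=Q^\eta$. For $\mu=\beta(Q)$ we have $Q\le2\mu$, and hence
\[
  \int\lambda(y,\mu)^2\,Q(dy)\le2\sum_y\mu(y)\ln^2\mu(y)\le2|\Y|.
\]
So we can take $B^2:=M^2+2|\Y|$, where $M$ bounds the losses of $\F$. Since $\lambda(Q_0,\mu)\le\ln(|\Y|/\eta)$, the errors (\ref{eq:shrink}) add up to $O(\ln(2N))$.

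Finally, suppose that two members of $\F$ differ at some $x$. Since $\theta$ is injective and $t(\Y)$ affinely spans $\R^m$, we have $R_1>0$. Lemma~\ref{lem:repeat} gives $R_N\ge\sqrt{N/2}\,R_1$, so the $O(\sqrt N)$ term is $O(R_N)$.

\subsection*{Proof of Corollaries \ref{cor:sobolev} and \ref{cor:calibration}}

For Corollary~\ref{cor:sobolev} it suffices to find the order of $\Rad_N(\F)$. By Lemma~\ref{lem:repeat} it is at least of order $\sqrt N$. For a ball of radius $a$ in an RKHS whose kernel is bounded by $\kappa^2$, the orthogonality of martingale increments gives $\Rad_N(\F)\le a\kappa\sqrt N$.

For a Sobolev ball, the covering numbers in the supremum norm satisfy $\ln\mathcal N(\delta)=O(\delta^{-k/s})$ \cite{bs}. The chaining bound of \cite{rst} states that, for every $\alpha\ge0$,
\[
  \Rad_N(\F)\le4\alpha N+12\sqrt N\int_\alpha^1\sqrt{\ln\mathcal N(\delta)}\,d\delta.
\]
The upper bounds follow by taking $\alpha=0$ if $s>k/2$ and $\alpha=N^{-s/k}$ if $s<k/2$.

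For the remaining lower bound, take $N$ disjointly supported copies of a smooth bump, of width $\Theta(N^{-1/k})$ and height $cN^{-s/k}$. Any signed sum of them has $W^{j,p}$-norm $O(cN^{(j-s)/k})$ for each integer $j\ge0$. By interpolation its $W^{s,p}$-norm is $O(c)$, so it belongs to $\F$ when $c$ is small. Taking the centres of the bumps as $x_1,\dots,x_N$ gives $\Rad_N(\F)\ge cN^{1-s/k}$.

For Corollary~\ref{cor:calibration}, use the quadratic loss and $\F:=\{1/2+g/4:g\in\G\}$. This class is $\frac14$-interior. The choice $v_n=0$, $v_n'=1$ shows that $R_N\ge\Rad_N(\G)/2$. The right-hand side of (\ref{eq:cosines}) equals $\frac12(g(x)+2-4\mu)(y-\mu)$, so the lower bound just proved gives the claim.

\subsection*{Proof of Theorem \ref{thm:jeffreys}}

Assume (a), and apply Theorem~\ref{thm:criterion}(a) to the two coordinate projections on $\X=\PP^2$. If $\limsup_N\max(L_N,L_N')/N\le0$, the averages of $d_-(\mu_n,\phi_n)$ and of $d_-(\mu_n,\phi_n')$ tend to zero. By compactness, for each $\delta>0$ there is a $C$ such that $\rho\le\delta+Cd_-$ on $\PP^2$. The triangle inequality now gives (b).

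Next suppose that some $Q$ has two distinct Bayes acts $\phi$ and $\phi'$. Let Reality always announce $x_n=(\phi,\phi')$. After seeing $\mu_n$, she chooses $y_n$ so that
\[
  (L_{n-1})_+\bigl(\lambda(y_n,\phi)-\lambda(y_n,\mu_n)\bigr)
  +(L'_{n-1})_+\bigl(\lambda(y_n,\phi')-\lambda(y_n,\mu_n)\bigr)\le0.
\]
This is possible because the $Q$-average of the left-hand side is non-positive. As in Blackwell's approachability theorem, the inequality $(a+e)_+^2\le a_+^2+2a_+e+e^2$ then yields
\[
  (L_N)_+^2+(L'_N)_+^2\le2\|\lambda\|^2N.
\]
Both strategies are thus successful, although their predictions stay a fixed distance apart. Hence (b) implies (c).

Finally assume (c), so that $b$ is continuous. Define
\begin{align*}
  d_-(\mu,\phi)&:=\min\Bigl\{\rho(\mu,\phi),\ \min_{Q\in\M}\bigl(r(Q,\phi)+\rho(\mu,b(Q))\bigr)\Bigr\},\\
  d_+(\mu,\phi)&:=\rho(\mu,\phi)+\max_{y\in\Y}|\lambda(y,\phi)-\lambda(y,\mu)|.
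\end{align*}
Both functions are continuous and vanish on the diagonal. The inner minimum is attained, and it is zero only if $\mu=b(Q)=\phi$ for some $Q$. So both functions are divergences. They satisfy (\ref{eq:criterion}) by construction, which proves (a).

\section{Conclusion}
\label{sec:conclusion}

Whether leading strategies exist is decided by the loss function: it must score a mean. For Bregman losses and interior classes, their cost is the sequential Rademacher complexity of the benchmark class.

Several cases are not covered by Theorem~\ref{thm:rate}. Its lower bound lets Reality choose the side information freely, so it does not apply as stated when $x_n$ consists of past observations. It also needs the class to be interior; near the boundary of $K$ the observations have little variance, and a different complexity may be appropriate. We do not know the optimal defect for infinite-dimensional scoring rules, or for the two-divergence inequalities of Theorem~\ref{thm:jeffreys}. Finally, the strategy of Lemma~\ref{lem:df} uses a minimax value function, and we make no claim that it can be computed efficiently.

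\end{document}
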